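\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W}[1]}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\begin{frontmatter}

\title{Fault-Tolerant Emergency Vertex Cover: W[1]-Hardness Below Factor Two and Near-Optimal Coverage with Linearly Many Stations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In $k$-Robust Emergency Vertex Cover, stations at the vertices of an $n$-vertex graph receive budgets so that every edge can be reached and traversed from $k$ distinct stations, and the total budget is minimized. Niu and Jia obtained a $2$-approximation by letting $k$ stations each cover the whole graph. We prove that this factor is optimal when $k$ is part of the input, unless $\FPT=\Wone$: for every fixed $\eps>0$, achieving $2-\eps$ is $\Wone$-hard with parameter $k$, even for unit edge lengths and $k\le n/2$. We also prove that every instance has a $(1+\eps)$-approximate solution with $O_\eps(k)$ stations, which can be found deterministically in time $n^{O_\eps(k)}$. For every fixed ratio strictly between $1$ and $2$, an exponent linear in $k$ is therefore sufficient. It cannot be reduced to $o(k)$ unless $\kappa$-cliques in $N$-vertex graphs can be detected in time $f(\kappa)N^{o(\kappa)}$. Finally, there is a randomized quasi-polynomial-time approximation scheme for $k\le n/2$, whereas the case $k=n-1$ has no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
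\end{abstract}

\begin{keyword}
Emergency vertex cover \sep Fault-tolerant coverage \sep Hardness of approximation \sep Parameterized complexity \sep Approximation schemes
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

An emergency service must continue to reach every road when some of its stations are unavailable. Location models express this requirement by asking that each demand be served by several facilities~\cite{hogan1986}. If the range of a facility depends on its budget, there is a trivial way to provide $k$-fold service: choose $k$ facilities and let each of them serve the entire network. A planner would hope to do better by opening more facilities with shorter, overlapping ranges. This paper asks how many facilities such a plan needs and how hard it is to find.

We study these questions for Emergency Vertex Cover (Em-VC), introduced by Angel et al.~\cite{angel2026}. A station covers an edge if its budget suffices to travel to that edge and traverse it. Angel et al.\ proved NP-hardness, gave a $4/3$-approximation, and showed that one station is optimal when all edges have unit length. Niu and Jia~\cite{niu2026} introduced $k$-Robust Em-VC, in which every edge must be covered by $k$ distinct stations. They proved that the best trivial plan is a $2$-approximation, and a $5/3$-approximation for $k=2$. For ordinary coverage, they also showed that additional stations give guarantees tending to $\sqrt5-1$. To our knowledge, no better guarantee and no hardness of approximation has been published for $k$-fold coverage.

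Our main result is that, unless $\FPT=\Wone$, no polynomial-time algorithm improves on the factor $2$ of the trivial plan. For every fixed $\eps>0$, a $(2-\eps)$-approximation running in time $f(k)n^{O(1)}$ would imply $\FPT=\Wone$, even on unit-length graphs with $k\le n/2$ (Theorem~\ref{thm:hard}). The proof is a self-contained reduction from exact \textsc{Clique}. We encode the $\kappa$ vertices of a clique as the rows of a square matrix and let each station hold one \emph{column}. Every station then holds a piece of every vertex. A false solution can be refuted by reading a constant number of rows, and such a refutation affects only a small fraction of the stations of a true solution. A Cartesian power turns this gap into a factor close to $2$.

Our second result shows that few stations always suffice. For all $k$ and all positive edge lengths, some $(1+\eps)$-approximate solution uses $O_\eps(k)$ stations (Theorem~\ref{thm:few}). Enumeration finds such a solution in time $n^{O_\eps(k)}$, which is a deterministic polynomial-time approximation scheme for every fixed $k$. Our reduction has $k\le\kappa$, so the two results match: for any fixed ratio in $(1,2)$, the exponent $O(k)$ is attainable, while an exponent $o(k)$ would give an exponent $o(\kappa)$ for \textsc{Clique}. The constant hidden in $O_\eps(k)$ is exponential in a power of $1/\eps$, and the scheme is not intended to be practical.

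Two shorter results concern large multiplicities. For $k\le n/2$, there is a randomized $(1+\eps)$-approximation with running time $n^{O_\eps(\min\{k,\log n\})}$ (Corollary~\ref{cor:qptas}). In this range, our hardness result therefore cannot be strengthened to NP-hardness unless NP has randomized quasi-polynomial-time algorithms. For $k=n-1$, on the other hand, a polynomial-time approximation scheme would imply $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:apx}).

\section{Related work}
\label{sec:related}

Em-VC is a form of covering by balls with minimum sum of radii. Gibson et al.~\cite{gibson2010} obtained a quasi-polynomial-time approximation scheme for the minimum sum of radii problem by exploiting the local sparsity of optimal covers. Grandoni et al.~\cite{grandoni2026} recently gave a randomized polynomial-time scheme, and Feng et al.~\cite{feng2027} gave a deterministic one with running time $n^{O(\log(1/\eps))}$. Gadekar~\cite{gadekar2026} ruled out efficient parameterized approximation schemes unless $\FPT=\mathrm W[2]$. These papers concern single coverage, and our algorithmic results are of interest for $k\ge2$. Section~\ref{sec:few} shares several devices with~\cite{grandoni2026}: separating radius scales, enlarging large balls, and partitioning randomly around a locally sparse net. We use them to bound the number of stations in a solution rather than the size of a dynamic program.

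For multiple coverage in arbitrary metrics, Bhowmick et al.~\cite{bhowmick2016} gave constant-factor approximations. The vertex-covering analogue of unit-length Em-VC is broadcast domination, which is solvable in polynomial time~\cite{heggernes2006}. Its $k$-fold version was introduced by Yang~\cite{yang2015}. Our reduction gives lower bounds for both multiple-coverage problems. Cartesian powers have appeared in this area before: hypercubes asymptotically attain the factor $2$ between broadcast domination and its dual, multipacking~\cite{rajendraprasad2025}.

Chen and Lin~\cite{chen2019} proved that parameterized set cover is $\Wone$-hard to approximate within any constant. Karthik et al.~\cite{karthik2019} obtained larger gaps using error-correcting codes, an approach developed further in~\cite{karthik2021,lin2023}; see~\cite{guruswami2026,lin2026} for recent bounds. We take from this work the idea of creating a gap with a code. Our application needs only a constant gap, but it needs a stronger positive case: every element must belong to \emph{almost all} of the chosen sets. Lemma~\ref{lem:gap} provides this without increasing the parameter.

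\section{Problem formulation}
\label{sec:model}

We follow the notation of~\cite{niu2026}. The input is a connected simple graph $G=(V,E)$ with $n$ vertices, $m\ge1$ edges and positive rational edge lengths $w$, together with an integer $1\le k\le n$. With $d$ denoting shortest-path distance, the response cost from $v$ to $e=\{r,s\}$ is
\[
c_v(e)=\min\{d(v,r),d(v,s)\}+w(e).
\]
A solution assigns a budget $p_v\ge0$ to each vertex. Vertices with positive budget are called stations, and $v$ covers $e$ if $p_v\ge c_v(e)$. A solution is feasible if every edge is covered by at least $k$ stations. We write $p(F)=\sum_{v\in F}p_v$ and let $\OPT_k$ be the minimum of $p(V)$ over feasible solutions. Rounding $p_v$ down to the threshold set
\[
D_v=\{0\}\cup\{c_v(e):e\in E\}
\]
does not affect feasibility.

Let $M(v)=\max_e c_v(e)$, and let $U_k$ be the sum of the $k$ smallest values of $M(v)$. This is the cost of the best solution with exactly $k$ stations, and $U_k\le2\OPT_k$ by~\cite{niu2026}.

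We write $[t]=\{1,\ldots,t\}$. The problem \textsc{Clique} asks whether a simple graph $\Gamma$ with $N$ vertices contains $\kappa$ pairwise adjacent vertices. It is $\Wone$-complete with parameter $\kappa$~\cite{downey1995}.

\section{The expanded metric graph and basic properties}
\label{sec:expanded}

The expanded graph of Angel et al.~\cite{angel2026} replaces each edge $e=\{r,s\}$ by a star with a new center and three arms of length $w(e)/2$, ending at $r$, $s$ and a new leaf $t_e$. Viewing the arms as line segments gives a compact metric space $(X,d_X)$ in which any two points are joined by a shortest path. Let $B(x,r)$ denote a closed ball of $X$, and let $\Delta=\diam(X)$. The ball of a station $v$ is $B(v,p_v)$. We use two elementary facts.

\begin{lemma}[{\cite[Lemmas 1 and 2]{niu2026}}]
\label{lem:basic}
\mbox{}
\begin{enumerate}
\item[(a)] For all $v\in V$ and $e\in E$, we have $d_X(v,t_e)=c_v(e)$. A solution is feasible if and only if every point of $X$ lies in the balls of at least $k$ stations.
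\item[(b)] A ball of radius $r$ meets a shortest path in a set of length at most $2r$.
\end{enumerate}
\end{lemma}

In particular, $M(v)\le\Delta$ for every $v$. Integrating the coverage multiplicity along a shortest path of length $\Delta$ gives the lower bound in
\begin{equation}
\label{eq:diam}
\frac{k\Delta}{2}\le\OPT_k\le k\Delta .
\end{equation}

\section{Hardness of approximation below factor two}
\label{sec:hard}

\subsection{Encoding vertices as rows}

Fix an integer constant $h\ge2$, and put $\theta=2/h$ and $\gamma=1/h^2$. Let $(\Gamma,\kappa)$ be an instance of \textsc{Clique} with $N\ge\kappa\ge2$. Set
\[
Q=\bigl\lceil (2^\kappa N)^{1/(\gamma\kappa)}\bigr\rceil,
\qquad\text{so that}\qquad
Q^\kappa\le 2^\kappa(2^\kappa N)^{h^2}.
\]
We begin with the standard greedy construction of Gilbert and Varshamov.

\begin{lemma}[Codewords]
\label{lem:code}
In time $(2^\kappa N)^{O_h(1)}$, one can assign a word $\chi(u)\in[Q]^\kappa$ to every vertex $u$ of $\Gamma$ so that the words of distinct vertices agree in at most $\gamma\kappa$ positions.
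\end{lemma}

\begin{proof}
At most $2^\kappa Q^{(1-\gamma)\kappa}\le Q^\kappa/N$ words agree with a given word in more than $\gamma\kappa$ positions. While fewer than $N$ words have been chosen, an admissible word therefore remains. It can be found by scanning $[Q]^\kappa$.
\end{proof}

A \emph{pattern} is a pair $(I,Y)$ with $I\subseteq[\kappa]$ and $Y\in[Q]^{I\times[\kappa]}$. Thus $Y$ specifies the rows indexed by $I$ of a $\kappa\times\kappa$ matrix. A \emph{clique tuple} on $I$ is a tuple $\mathbf u=(u_i)_{i\in I}$ of vertices of $\Gamma$ such that $u_i$ and $u_{i'}$ are adjacent whenever $i\ne i'$. Its \emph{agreement set} is the set of columns
\[
J(\mathbf u)=\{j\in[\kappa]:\chi(u_i)_j=Y_{ij}\text{ for all }i\in I\}.
\]
The pattern is \emph{safe} if $|J(\mathbf u)|\le\theta\kappa$ for every clique tuple $\mathbf u$ on $I$.

\subsection{Refuting a matrix with few rows}

We show that, if $\Gamma$ has no $\kappa$-clique, then every matrix contains a safe pattern with a constant number of rows. First, two rows suffice to approximately halve the agreement inside any prescribed set of columns.

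\begin{lemma}[Halving the agreement]
\label{lem:halve}
Suppose that $\Gamma$ has no $\kappa$-clique. For every $Y\in[Q]^{[\kappa]\times[\kappa]}$ and every $J\subseteq[\kappa]$, there are rows $i\ne i'$ such that all adjacent vertices $u,u'$ satisfy
\[
\bigl|\{j\in J:\chi(u)_j=Y_{ij},\ \chi(u')_j=Y_{i'j}\}\bigr|
\le\frac{|J|+\gamma\kappa}{2}.
\]
\end{lemma}

\begin{proof}
Let $J_i(u)=\{j\in J:\chi(u)_j=Y_{ij}\}$. For every row $i$, choose a vertex $u_i^*$ maximizing $|J_i(u)|$. These $\kappa$ vertices do not form a $\kappa$-clique, so there are $i\ne i'$ for which $u_i^*$ and $u_{i'}^*$ are equal or nonadjacent.

If $u,u'$ are adjacent, then $u\ne u_i^*$ or $u'\ne u_{i'}^*$. By symmetry, assume the former. Lemma~\ref{lem:code} gives $|J_i(u)\cap J_i(u_i^*)|\le\gamma\kappa$, and hence
\[
2|J_i(u)|\le|J_i(u)|+|J_i(u_i^*)|\le|J|+\gamma\kappa .
\]
The set in the statement is contained in $J_i(u)$.
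\end{proof}

\begin{lemma}[Short refutations]
\label{lem:refute}
Suppose that $\Gamma$ has no $\kappa$-clique. For every $Y\in[Q]^{[\kappa]\times[\kappa]}$, there is a set $I$ of at most $2h^2$ rows such that the restriction of $Y$ to $I$ is a safe pattern.
\end{lemma}

\begin{proof}
All agreement sets below refer to restrictions of $Y$. Call a clique tuple \emph{close} if its agreement set has more than $\theta\kappa$ elements.

On any set of rows there are fewer than $h$ close tuples, by the usual counting argument from list decoding. Indeed, two distinct tuples differ in some entry, so their agreement sets share at most $\gamma\kappa$ columns. The agreement sets of $h$ close tuples would therefore have a union of size greater than
\[
h\theta\kappa-\binom h2\gamma\kappa>\kappa,
\]
which is impossible.

Let $I_0=\varnothing$. Given $I_t$, apply Lemma~\ref{lem:halve} to $J(\mathbf u)$ for every close tuple $\mathbf u$ on $I_t$. Add all the resulting rows to $I_t$ to obtain $I_{t+1}$. Then $|I_t|\le2ht$. We claim that every close tuple $\mathbf u$ on $I_t$ satisfies
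\begin{equation}
\label{eq:close}
|J(\mathbf u)|\le(\gamma+2^{-t})\kappa .
\end{equation}
This is clear for $t=0$. Let $\mathbf u$ be close on $I_{t+1}$, and let $\mathbf u'$ be its restriction to $I_t$. Since $J(\mathbf u)\subseteq J(\mathbf u')$, the tuple $\mathbf u'$ is also close. The two rows $i,i'$ selected for $J(\mathbf u')$ belong to $I_{t+1}$, and $u_i,u_{i'}$ are adjacent. Lemma~\ref{lem:halve} and the induction hypothesis give
\[
|J(\mathbf u)|\le\frac{|J(\mathbf u')|+\gamma\kappa}{2}
\le(\gamma+2^{-t-1})\kappa ,
\]
proving~\eqref{eq:close}. Since $\gamma+2^{-h}\le\theta$, no tuple on $I_h$ is close. We take $I=I_h$.
\end{proof}

\subsection{A set system with a robust gap}

\begin{lemma}[Robust gap]
\label{lem:gap}
Fix a rational $0<\delta<1$ and an integer $C\ge1$. From $(\Gamma,\kappa)$, one can construct in time $(2^\kappa N)^{O_{\delta,C}(1)}$ a set $A$ and a family $\cT$ of subsets of $A$ with the following properties.
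\begin{enumerate}
\item[(a)] If $\Gamma$ has a $\kappa$-clique, there is a set $A^*\subseteq A$ of size $\kappa$ such that $|A^*\cap T|\le\delta\kappa$ for all $T\in\cT$.
\item[(b)] Otherwise, every subset of $A$ of size at most $C\kappa$ is contained in a member of $\cT$.
\end{enumerate}
\end{lemma}

In our application, $A$ is a set of candidate stations, and each $T\in\cT$ lists the candidates that are far from one demand.

\begin{proof}
Put $r=\lceil2C/\delta\rceil$ and use the preceding construction with $h=\lceil4r/\delta\rceil$. Then $r\theta\le\delta/2$. Let
\[
A=[\kappa]\times[Q]^\kappa ,
\]
where $(j,y)$ represents the vector $y$ placed in column $j$. For a pattern $(I,Y)$, define
\[
T(I,Y)=\{(j,y)\in A:y_i=Y_{ij}\text{ for all }i\in I\}.
\]
The family $\cT$ consists of all sets
\begin{equation}
\label{eq:member}
\bigl(W\times[Q]^\kappa\bigr)\cup T(I^1,Y^1)\cup\cdots\cup T(I^r,Y^r),
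\end{equation}
where $W\subseteq[\kappa]$, $|W|\le\delta\kappa/2$, and each $(I^s,Y^s)$ is a safe pattern with at most $2h^2$ rows.

There are at most $2^\kappa Q^{2h^2\kappa}$ patterns with at most $2h^2$ rows. The safety of each is decided by inspecting at most $N^{2h^2}$ tuples. Since $r$ and $h$ are constants, the construction takes the stated time.

For (a), let $u_1,\ldots,u_\kappa$ form a clique, and let $A^*$ consist of the columns
\[
a_j=\bigl(j,(\chi(u_1)_j,\ldots,\chi(u_\kappa)_j)\bigr),
\qquad j\in[\kappa].
\]
We have $a_j\in T(I,Y)$ exactly when $j$ belongs to the agreement set of the clique tuple $(u_i)_{i\in I}$. If $(I,Y)$ is safe, this happens for at most $\theta\kappa$ values of $j$. The set~\eqref{eq:member} thus contains at most $|W|+r\theta\kappa\le\delta\kappa$ elements of $A^*$.

For (b), let $A'\subseteq A$ with $|A'|\le C\kappa$. Let $W$ be the set of indices $j$ that occur as the first coordinate of more than $r$ elements of $A'$. Then $|W|\le C\kappa/r\le\delta\kappa/2$. We can choose $r$ matrices in $[Q]^{[\kappa]\times[\kappa]}$ so that, for every $(j,y)\in A'$ with $j\notin W$, the vector $y$ is the $j$th column of one of them. Unused columns are filled arbitrarily. By Lemma~\ref{lem:refute}, each matrix restricts to a safe pattern with at most $2h^2$ rows. The set~\eqref{eq:member} formed from $W$ and these patterns contains $A'$.
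\end{proof}

\subsection{From set systems to unit-length graphs}

In Em-VC, every vertex may be a station and every edge is a demand. Our graph must therefore contain no useful central location, although all its edges must be cheap to cover in the positive case. A Cartesian power meets both requirements.

\begin{lemma}[Cartesian powers]
\label{lem:power}
Let $\cT$ be a family of subsets of a finite set $A$, and let $q,L\ge1$ be integers. In time $((|A|+|\cT|+2)L)^{O(q)}$, one can construct a connected unit-length graph $G$ with more than $L$ vertices and the following properties.
\begin{enumerate}
\item[(a)] Let $A^*\subseteq A$ and $b\ge0$ satisfy $|A^*\cap T|\le b$ for all $T\in\cT$. Then $G$ has $|A^*|$ distinct vertices such that every vertex of $G$ is within distance $q$ of all but at most $qb$ of them. Consequently,
\[
\OPT_k\le(q+1)|A^*|
\qquad\text{for }1\le k\le\lceil|A^*|-qb\rceil .
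\]
\item[(b)] Suppose that every subset of $A$ of size at most $L$ is contained in a member of $\cT$. Then, for every set $F$ of at most $L$ vertices of $G$, there are a vertex $x$ and an edge $e$ such that $d(v,x)\ge2q$ and $c_v(e)\ge2q$ for all $v\in F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Construct a graph $H$ by starting with a clique on $A$ and $L+1$ new vertices $g_0,\ldots,g_L$. For every $T\in\cT$ and $0\le j\le L$, add a vertex $(T,j)$ whose neighbors are $g_j$ and the elements of $A\setminus T$. The graph $H$ is connected. For $a\in A$, we have $d_H(a,x)\le1$ unless $x=(T,j)$ with $a\in T$, in which case $d_H(a,x)=2$.

Let $G$ be the $q$th Cartesian power of $H$. Its vertex set is $V(H)^q$, and an edge changes one coordinate along an edge of $H$. Thus
\[
d(x,y)=\sum_{i=1}^q d_H(x_i,y_i).
\]

For (a), take the vertices $\bar a=(a,\ldots,a)$ with $a\in A^*$, and fix a vertex $x$ of $G$. For each coordinate $i$, at most $b$ elements $a\in A^*$ have $d_H(a,x_i)>1$. Hence all but at most $qb$ of the vertices $\bar a$ satisfy $d(\bar a,x)\le q$. With budget $q+1$, each such vertex covers every edge incident to $x$.

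For (b), fix a coordinate $i$ and let $F_i=\{v_i:v\in F\}$. Choose $T\in\cT$ containing $F_i\cap A$. Since $|F_i|\le L$, there is an index $j$ such that $F_i$ contains neither $g_j$ nor any vertex of the form $(T',j)$. The vertex $x_i=(T,j)$ is not in $F_i$ and has no neighbor there, so its distance from $F_i$ is at least $2$. Making this choice in every coordinate gives $d(v,x)\ge2q$ for all $v\in F$. Any edge $e$ incident to $x$ then has $c_v(e)\ge(2q-1)+1$.
\end{proof}

\subsection{The approximation threshold}

\begin{theorem}[Hardness below factor two]
\label{thm:hard}
Fix $0<\eps\le1$. Suppose that an algorithm achieves ratio $2-\eps$ for $k$-Robust Em-VC on all unit-length instances with $k\le n/2$. Let $f$ be a computable function.
\begin{enumerate}
\item[(i)] If its running time is $f(k)n^{O(1)}$, then $\FPT=\Wone$.
\item[(ii)] If its running time is $f(k)n^{o(k)}$, then \textsc{Clique} is solvable in time $f'(\kappa)N^{o(\kappa)}$ for some computable $f'$.
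\item[(iii)] If its running time is $n^{o(\log n)}$, then \textsc{Clique} with $\kappa\le\log_2N$ is solvable in time $N^{o(\log N)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q=\lceil6/\eps\rceil$. Given $(\Gamma,\kappa)$, apply Lemma~\ref{lem:gap} with $\delta=q^{-2}$ and $C=2q$, and then Lemma~\ref{lem:power} with $L=2q\kappa$. Set
\[
k=\Bigl\lceil\kappa-\frac\kappa q\Bigr\rceil .
\]
Then $\kappa/2\le k\le\kappa$ and $n>L\ge2k$. The size of $G$ and the construction time are $(2^\kappa N)^{O_\eps(1)}$.

If $\Gamma$ has a $\kappa$-clique, Lemma~\ref{lem:power}(a) applies with $b=\kappa/q^2$. Since $q\ge3$,
\[
\OPT_k\le(q+1)\kappa\le\frac{q(q+1)}{q-1}\,k\le(q+3)k .
\]

Suppose that $\Gamma$ has no $\kappa$-clique. In a feasible solution, let $F$ be the set of stations that cover at least one edge. Each has budget at least $1$. If $|F|>L$, the cost exceeds $2qk$. If $|F|\le L$, Lemma~\ref{lem:power}(b) gives an edge with response cost at least $2q$ from every member of $F$, and $k$ members must cover it. In both cases the cost is at least $2qk$, so
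\[
\OPT_k\ge2qk .
\]

Since $(2-\eps)(q+3)<2q$, the algorithm returns a solution of cost less than $2qk$ if and only if $\Gamma$ has a $\kappa$-clique. Substituting $k=\Theta(\kappa)$ and $n\le(2^\kappa N)^{O_\eps(1)}$ into its running time proves all three statements.
\end{proof}

The same construction shows, without any complexity assumption, that the analysis of Niu and Jia is asymptotically tight.

\begin{corollary}
\label{cor:tight}
For every $k\ge1$, there is a unit-length graph with
\[
U_k\ge\Bigl(2-\frac4{\sqrt k}\Bigr)\OPT_k .
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:power} with $q=\lceil\sqrt k\,\rceil$, $L=b=1$, $A^*=A=[k+q]$, and $\cT$ the family of singletons. Part (a) gives $\OPT_k\le(q+1)(k+q)$. Part (b) gives $M(v)\ge2q$ for every $v$. Therefore,
\[
\frac{U_k}{\OPT_k}\ge2\Bigl(1-\frac1{q+1}\Bigr)\Bigl(1-\frac q{k+q}\Bigr)
\ge2\Bigl(1-\frac1{\sqrt k}\Bigr)^2\ge2-\frac4{\sqrt k}.
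\qedhere
\]
\end{proof}

We also record two consequences for related models. In \emph{$k$-broadcast domination}, vertices of an unweighted graph receive nonnegative integer radii, and every vertex must lie in $k$ balls of positive radius. In \emph{metric multicover}, each server in a finite metric receives a radius, and every client must lie in $k$ of the resulting balls. In both cases we minimize the sum of the radii.

\begin{corollary}
\label{cor:other}
For every fixed $0<\eps\le1$, it is $\Wone$-hard with parameter $k$ to approximate $k$-broadcast domination within $2-\eps$, or metric multicover within $3-\eps$.
\end{corollary}

\begin{proof}
For broadcasts, repeat the proof of Theorem~\ref{thm:hard} using the statements about vertices in Lemma~\ref{lem:power}.

For metric multicover, apply Lemma~\ref{lem:gap} with $C=3$ and $\delta<\eps/3$, and put $k=\lceil(1-\delta)\kappa\rceil$. The servers are the elements of $A$, and the clients are the members of $\cT$. The distance between $a$ and $T$ is $3$ if $a\in T$ and $1$ otherwise. Distinct points of the same kind are at distance $2$. This defines a metric. In case (a), unit radii on $A^*$ give a solution of cost $\kappa\le k/(1-\delta)$. In case (b), either more than $3\kappa$ servers have radius at least $1$, or some client is at distance $3$ from all such servers. The cost is then at least $3k$.
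\end{proof}

\section{Near-optimal coverage with linearly many stations}
\label{sec:few}

The bounds for few stations in~\cite{angel2026,niu2026} rely on merging intersecting balls. Under $k$-fold coverage, a merge can reduce the multiplicity of the points in the intersection. We instead divide $X$ into cells and replace all the small balls that meet a cell at once. Throughout this section, $d$ stands for $d_X$.

\subsection{Choosing a scale}

Fix $0<\eps\le1$ and an optimal solution $p$ with total budget $S=\OPT_k$. Put $\delta=\eps/2500$ and $i_0=\lceil\delta^{-2}\rceil$. The intervals
\[
\bigl(\delta^{4i+3}\Delta,\ \delta^{4i-1}\Delta\bigr],
\qquad i=1,\ldots,i_0,
\]
are disjoint. Choose $i$ so that the budgets lying in the $i$th interval sum to at most $\delta^2S$, and set
\[
\eta=\delta^{4i}\Delta,\qquad\tau=\delta^3\eta .
\]
A station and its ball are \emph{tiny} if $p_v\le\tau$, \emph{medium} if $\tau<p_v\le\eta$, and \emph{large} if $p_v>\eta$. Denote these classes by $V_{\rm t}$, $V_{\rm m}$ and $V_{\rm l}$. Tiny and medium stations are together called \emph{small}. The chosen interval is $(\tau,\eta/\delta]$, so
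\begin{equation}
\label{eq:scale}
p(V_{\rm m})\le\delta^2S,
\qquad
\eta|V_{\rm l}|\le\delta^2S+\delta S\le2\delta S .
\end{equation}
For the second bound, use $\eta<p_v$ for large budgets inside the interval and $\eta<\delta p_v$ for those above it.

\begin{lemma}[Local budget bound]
\label{lem:local}
For every $x\in X$, the small stations located in $B(x,8\eta)$ have total budget at most $17k\eta$.
\end{lemma}

\begin{proof}
The bound is immediate if there are at most $k$ such stations. Otherwise, give $k$ of them budget $17\eta$ and close the others. All the old balls lie in $B(x,9\eta)$, which is contained in each of the $k$ new balls. The modified solution is feasible, so the bound follows from the optimality of $p$.
\end{proof}

\subsection{A net and its cells}

Let $Z$ be a maximal subset of $X$ with pairwise distances greater than $4\eta$. It is finite, and every point of $X$ is within $4\eta$ of $Z$. For $z\in Z$, define
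\[
\varphi(z)=\min_{y\in B(z,5\eta)}
\bigl|\{v\in V_{\rm t}\cup V_{\rm m}:d(v,y)\le p_v\}\bigr| .
\]
Call $z$ \emph{heavy} if $\varphi(z)>\delta k$, and \emph{light} otherwise. Light points will be served by a few additional full-coverage stations. Setting them aside makes the second bound below independent of $k$.

\begin{lemma}[Counting net points]
\label{lem:net}
We have $\sum_{z\in Z}\varphi(z)\le2S/\eta$. Every ball of radius $6\eta$ contains at most $\Lambda=34/\delta$ heavy points.
\end{lemma}

\begin{proof}
Let $F_z$ be the set of small stations whose balls meet $B(z,\eta)$. A small ball has diameter at most $2\eta$, so the sets $F_z$ are pairwise disjoint. Some point of $X$ is at distance at least $\Delta/2\ge\eta$ from $z$. Hence there is a shortest path of length $\eta$ starting at $z$, and each of its points lies in at least $\varphi(z)$ balls from $F_z$. Lemma~\ref{lem:basic}(b) gives
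\[
\varphi(z)\eta\le2p(F_z).
\]
Summing over $Z$ proves the first claim.

If $z\in B(x,6\eta)$ is heavy, then $F_z\subseteq B(x,8\eta)$ and $p(F_z)>\delta k\eta/2$. The second claim now follows from Lemma~\ref{lem:local}.
\end{proof}

The cells will be Voronoi regions with random additive shifts, as in Miller et al.~\cite{miller2013}. Uniformly distributed shifts suffice here.

\begin{lemma}[Cells]
\label{lem:cells}
There are compact sets $K_z$, one for each heavy point $z$, with the following properties.
\begin{enumerate}
\item[(a)] We have $z\in K_z\subseteq B(z,5\eta)$, and every point within $4\eta$ of a heavy point belongs to some cell.
\item[(b)] Every shortest path from $z$ to a point of $K_z$ lies in $K_z$.
\item[(c)] If $\mu_v$ is the number of cells meeting the ball of $v$, then
\[
\sum_{v\in V_{\rm t}}\mu_vp_v\le p(V_{\rm t})+2312\,\delta S,
\qquad
\sum_{v\in V_{\rm m}}\mu_vp_v\le34\,\delta S .
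\]
\end{enumerate}
\end{lemma}

\begin{proof}
For each heavy point $z$, choose $\sigma_z\in[0,\eta]$ independently and uniformly. Let $g_z(x)=d(z,x)+\sigma_z$ and
\[
K_z=\{x\in B(z,5\eta):g_z(x)\le g_{z'}(x)\text{ for every heavy }z'\}.
\]
This set is compact. It contains $z$ because distinct net points are more than $4\eta$ apart. If $x$ is within $4\eta$ of a heavy point, then a heavy point $z$ minimizing $g_z(x)$ has $d(z,x)\le g_z(x)\le5\eta$. Thus $x\in K_z$, proving (a).

Let $y$ lie on a shortest path from $z$ to $x\in K_z$. Then $d(z,y)\le5\eta$, and every heavy $z'$ satisfies
\[
g_z(y)=g_z(x)-d(x,y)\le g_{z'}(x)-d(x,y)\le g_{z'}(y).
\]
This proves (b).

The ball of a small station $v$ can meet $K_z$ only if $z\in B(v,6\eta)$. By Lemma~\ref{lem:net}, there are at most $\Lambda$ such heavy points. Together with~\eqref{eq:scale}, this gives the second bound in (c) for every choice of shifts.

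Now let $v$ be tiny. If its ball meets both $K_z$ and $K_{z'}$, where $z\ne z'$, then $|g_z(v)-g_{z'}(v)|\le2\tau$, since both functions are $1$-Lipschitz. For fixed $\sigma_{z'}$, this confines $\sigma_z$ to an interval of length $4\tau$. The event therefore has probability at most $4\delta^3$. Since $\mu_v\le1+\binom{\mu_v}2$,
\[
\mathbb E\mu_v\le1+\frac{\Lambda^2}{2}\cdot4\delta^3=1+2312\,\delta .
\]
Some choice of shifts thus satisfies the first bound in (c).
\end{proof}

\subsection{Replacing the small balls of a cell}

The next lemma is the main geometric step. It turns a $\varphi$-fold cover of a cell into $\varphi$ balls, each containing the whole cell, and charges the tiny budgets with coefficient exactly one. The use of two separated shortest paths is related to classical estimates of the radius of a graph~\cite{erdos1986}.

\begin{lemma}[Concentrating a multiple cover]
\label{lem:replace}
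Let $z$ be heavy and put $\varphi=\varphi(z)$. Let $F_{\rm t}$ and $F_{\rm m}$ be the sets of tiny and medium stations whose balls meet $K_z$. There are $\varphi$ distinct small stations and new budgets for them, with sum at most
\[
p(F_{\rm t})+3p(F_{\rm m})+5\tau\varphi ,
\]
such that each of the new balls contains $K_z$.
\end{lemma}

\begin{proof}
Since $z$ is heavy, $\varphi\ge1$. Put
\[
R=\frac{p(F_{\rm t})+2p(F_{\rm m})}{\varphi}.
\]
We first find a point $x\in K_z$ with
\begin{equation}
\label{eq:center}
K_z\subseteq B(x,R+4\tau).
\end{equation}
Let $\rho$ be the maximum distance from $z$ to a point of $K_z$. If $\rho\le R$, take $x=z$. Otherwise, let $P\colon[0,\rho]\to K_z$ be a shortest path from $z$ to a farthest point, parameterized by arc length. Put $t=\rho-R$ and $x=P(t)$.

Take any $y\in K_z$, and let $P'\colon[0,\beta]\to K_z$ be a shortest path from $z$ to $y$, so that $\beta\le\rho$. Both paths lie in $K_z$ by Lemma~\ref{lem:cells}(b). Let $s$ be the largest parameter for which $P'(s)$ is within $2\tau$ of $P$. Every point of the tail $P'((s,\beta])$ is more than $2\tau$ from $P$, so no tiny ball meets both $P$ and the tail.

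By Lemma~\ref{lem:basic}(b), a tiny ball covers length at most $2p_v$ of these two pieces together, and a medium ball covers length at most $4p_v$. Every point of both pieces lies in at least $\varphi$ balls from $F_{\rm t}\cup F_{\rm m}$. Integrating the multiplicity gives $\varphi(\rho+\beta-s)\le2p(F_{\rm t})+4p(F_{\rm m})$, that is,
\begin{equation}
\label{eq:twopaths}
\beta-s\le2R-\rho .
\end{equation}

Choose $s'$ with $d(P(s'),P'(s))\le2\tau$. Comparing distances from $z$ gives $|s-s'|\le2\tau$. Hence
\[
d(x,y)\le|t-s'|+2\tau+(\beta-s)\le|t-s|+(\beta-s)+4\tau .
\]
If $s\ge t$, then $|t-s|+(\beta-s)=\beta-t\le R$. If $s<t$, then~\eqref{eq:twopaths} gives $|t-s|+(\beta-s)\le t+2R-\rho=R$. This proves~\eqref{eq:center}.

Since $x\in K_z$, it lies in the balls of at least $\varphi$ distinct small stations. Choose $\varphi$ of them, and give each chosen station $v$ the budget $R+4\tau+p_v$. Each new ball contains $B(x,R+4\tau)$ and therefore $K_z$. The old budgets of the chosen stations sum to at most $\tau\varphi+p(F_{\rm m})$, which gives the stated total.
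\end{proof}

\subsection{The station bound and the approximation scheme}

\begin{theorem}[Approximation with linearly many stations]
\label{thm:few}
For every $0<\eps\le1$, there is an integer
\[
\lambda(\eps)=2^{O(\eps^{-2}\log(2/\eps))}
\]
such that every instance of $k$-Robust Em-VC has a feasible solution with at most $\lambda(\eps)k$ stations and cost at most $(1+\eps)\OPT_k$.
\end{theorem}

\begin{proof}
Starting from zero budgets, make the following assignments. A vertex that receives several budgets keeps the largest.
\begin{enumerate}
\item Every large station $v$ receives $p_v+10\eta$.
\item Choose $\lfloor\delta k\rfloor$ small stations, or all of them if there are fewer. Each receives $\Delta$.
\item For every heavy point $z$, make the assignments of Lemma~\ref{lem:replace}.
\end{enumerate}
The words small and large continue to refer to the original solution.

To prove feasibility, fix $x\in X$. We claim that there is a point $z\in Z$ with $d(z,x)\le5\eta$ such that $x$ lies in the new balls of at least $\varphi(z)$ small stations. If $x$ is within $4\eta$ of a light point $z$, the stations of step 2 suffice, because $\varphi(z)$ is at most $\lfloor\delta k\rfloor$ and at most the number of small stations. Otherwise, $x$ is within $4\eta$ of a heavy point and belongs to some cell $K_z$. The stations chosen for that cell in step 3 then suffice.

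Let $y\in B(z,5\eta)$ attain the minimum defining $\varphi(z)$. In the original solution, $y$ lies in at least $k-\varphi(z)$ large balls. Since $d(x,y)\le10\eta$, their enlargements contain $x$. No vertex is both small and large, so $x$ is covered by at least $k$ distinct stations. The new solution is feasible by Lemma~\ref{lem:basic}(a).

By~\eqref{eq:scale}, step 1 costs at most $p(V_{\rm l})+20\delta S$. By~\eqref{eq:diam}, step 2 costs at most $\delta k\Delta\le2\delta S$. By Lemmas~\ref{lem:net}--\ref{lem:replace}, step 3 costs at most
\[
\sum_{v\in V_{\rm t}}\mu_vp_v+3\sum_{v\in V_{\rm m}}\mu_vp_v
+5\tau\sum_{z\in Z}\varphi(z)
\le p(V_{\rm t})+2414\,\delta S+10\delta^3S .
\]
The total is at most $(1+2500\delta)S=(1+\eps)S$.

Finally, the three steps use at most $S/\eta$, $k$ and $2S/\eta$ stations, respectively. Since $S\le k\Delta$, their sum is at most $4k\Delta/\eta\le4\delta^{-4i_0}k$. We take $\lambda(\eps)=\lceil4\delta^{-4i_0}\rceil$.
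\end{proof}

The budget-threshold enumeration of~\cite{niu2026} now becomes an approximation scheme.

\begin{algorithm}[$k$-fold coverage with few stations]
\label{alg:few}
\mbox{}\\
\textbf{Input:} An instance of $k$-Robust Em-VC and a rational $0<\eps\le1$.\\
\textbf{Output:} A feasible solution with at most $\lambda(\eps)k$ stations.
\begin{enumerate}
\item Compute the threshold sets $D_v$.
\item Enumerate all sets of at most $\lambda(\eps)k$ vertices and all assignments of budgets $p_v\in D_v$ to their members.
\item Return a cheapest assignment that covers every edge at least $k$ times.
\end{enumerate}
\end{algorithm}

\begin{corollary}
\label{cor:ptas}
Algorithm~\ref{alg:few} is a deterministic $(1+\eps)$-approximation using $n^{O(\lambda(\eps)k)}$ arithmetic operations. In particular, $k$-Robust Em-VC has a polynomial-time approximation scheme for every fixed $k$.
\end{corollary}

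\begin{proof}
After its budgets are rounded down to thresholds, the solution of Theorem~\ref{thm:few} is among those enumerated. There are at most $(n(m+1))^{\lambda(\eps)k}$ distinct assignments, and each is checked in polynomial time. All numbers involved have polynomial encoding length.
\end{proof}

\section{Coverage with large multiplicity}
\label{sec:large}

\subsection{Rounding a linear relaxation}

When both $k$ and $n-k$ are large, randomized rounding~\cite{raghavan1987} applies. We create the necessary slack by giving a few random vertices their full-coverage budgets.

\begin{lemma}
\label{lem:lp}
Let $0<\eps\le1$ be rational, and let $g=\min\{k,n-k\}$. If $g\ge224\,\eps^{-2}\ln(4m)$, a randomized polynomial-time algorithm finds a feasible solution of cost at most $(1+\eps)\OPT_k$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Minimize $\sum_v\sum_{r\in D_v}r\,x_{v,r}$ over nonnegative variables satisfying
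\[
\sum_{r\in D_v}x_{v,r}=1\quad(v\in V),
\qquad
\sum_{v\in V}\ \sum_{r\in D_v:\,r\ge c_v(e)}x_{v,r}\ge k\quad(e\in E).
\]
The optimum is at most $S=\OPT_k$. Put $\delta=\eps/4$ and $\pi=\delta k/n$. Independently for each vertex $v$, assign $M(v)$ with probability $\pi$, and otherwise draw its budget from the distribution $(x_{v,r})_r$.

We use Bernstein's inequality: a sum of independent $[0,1]$-valued variables with variance $\sigma^2$ deviates from its mean by at least $t>0$ in a given direction with probability at most $\exp(-t^2/(2\sigma^2+2t/3))$.

The number of stations covering a fixed edge has mean $k+t$, where $t\ge\pi(n-k)\ge\delta g/2$. It is a sum of $n$ independent indicators, so its variance is at most $\min\{k+t,n-k-t\}\le g+t$. The edge is therefore covered fewer than $k$ times with probability at most
\[
\exp\Bigl(-\frac{t^2}{2g+3t}\Bigr)
\le\exp\Bigl(-\frac{\delta^2g}{14}\Bigr)\le\frac1{4m}.
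\]

The total cost divided by $\Delta$ is a sum of independent $[0,1]$-valued variables. Its mean, and hence its variance, is at most $S/\Delta+\delta k\le2k$. It exceeds $S/\Delta+2\delta k$ with probability at most $\exp(-\delta^2k/5)\le1/4$. Thus, with probability at least $1/2$, the solution is feasible and costs at most $S+2\delta k\Delta$. By~\eqref{eq:diam}, this is at most $(1+\eps)S$.
\end{proof}

\begin{corollary}
\label{cor:qptas}
For every fixed $\eps>0$, instances with $k\le n/2$ admit a randomized $(1+\eps)$-approximation with running time $n^{O_\eps(\min\{k,\log n\})}$, up to a polynomial factor in the input length.
\end{corollary}

\begin{proof}
We may assume that $\eps\le1$ is rational. Use Lemma~\ref{lem:lp} if $k\ge224\,\eps^{-2}\ln(4m)$, and Corollary~\ref{cor:ptas} otherwise.
\end{proof}

\subsection{Multiplicity close to the number of vertices}

The next result explains why Corollary~\ref{cor:qptas} restricts $k$.

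\begin{theorem}
\label{thm:apx}
Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time approximation scheme for unit-length $k$-Robust Em-VC with $k=n-1$.
\end{theorem}

\begin{proof}
Maximum independent set in cubic graphs has no such scheme unless $\mathrm P=\mathrm{NP}$~\cite{alimonti2000}. Let $F$ be a simple cubic graph with $\nu$ vertices and independence number $\alpha\ge\nu/4$. Form a bipartite graph $H$ with $V(F)$ on one side and two copies of every edge of $F$ on the other. Join each copy to the two endpoints of its edge. Then $H$ has $n=4\nu\ge16$ vertices and maximum degree $6$. Its complement $G$ has diameter at most $2$.

In $G$, we have $c_v(e)=1$ if $v\in e$, and $c_v(e)=3$ if both endpoints of $e$ are neighbors of $v$ in $H$. All other response costs are $2$. We may assume that budgets lie in $\{0,1,2,3\}$. For $k=n-1$, feasibility means that no edge is missed by two vertices. Two vertices with budgets at most $1$ would both miss any edge avoiding them. Hence there is at most one such vertex, and raising its budget to $3$ costs at most $3$.

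Two vertices with budget $2$ miss a common edge exactly when they have two common neighbors in $H$. This happens exactly when they are adjacent vertices of $F$ or the two copies of one edge. A feasible solution with budgets in $\{2,3\}$ therefore assigns budget $2$ to an independent set $I$ of $F$ and to at most one copy of each of the $3\nu/2$ edges. Its cost is at least $21\nu/2-|I|$, and this value is attainable for every independent set $I$.

It follows that $\OPT_{n-1}\le21\nu/2-\alpha$. A $(1+\eps)$-approximate solution thus yields an independent set of size at least
\[
\alpha-\frac{21}2\eps\nu-3\ge(1-42\eps)\alpha-3 .
\]
Solving instances with $\nu\le1/\eps$ exactly, we obtain an approximation scheme for independent set in cubic graphs.
\end{proof}

\section{Conclusion and future directions}
\label{sec:conclusion}

When the multiplicity is part of the input, $2$ is the best constant ratio achievable in polynomial time for $k$-Robust Em-VC, unless $\FPT=\Wone$. Near-optimal solutions nevertheless need only $O_\eps(k)$ stations. Enumerating them gives an exponent of optimal order in $k$ for every fixed ratio in $(1,2)$, unless \textsc{Clique} can be solved with a sublinear exponent.

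We have not determined how the number of stations must depend on the accuracy, and it would be interesting to know whether $k\cdot\mathrm{poly}(1/\eps)$ stations always suffice. The exact worst-case value of $U_2/\OPT_2$, which Niu and Jia place in $[4/3,5/3]$, also remains open, although Corollary~\ref{cor:ptas} shows that it does not limit the approximability of twofold coverage.

\end{document}
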